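# Rejection Sampling Is Universal for Exact Weighted Jaccard Hashing in the Cell-Probe Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted Jaccard similarity is hashed by consistent weighted sampling on sparse data and by rejection sampling (RS) on dense data. We ask whether any other method can do better, given an arbitrary index of the data built independently of the hash seeds. We consider bounded integer vectors and $K$ independent hashes from any scheme whose collision probability is exactly the Jaccard similarity. The cost is $K$ plus the number of $w$-bit words read.

We prove that every such algorithm is matched on every input, up to a factor $O(w)$, by RS under a short, stored, data-dependent envelope. An algorithm that makes errors is matched by early-stopped RS, with additional error $\varepsilon$ and overhead $w\cdot\mathrm{poly}(1/\varepsilon)$. The factor $w$ is optimal up to $O(\log w)$. The general simulation bounds reads, not computation.

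Using explicit envelopes, we determine the cost of every weight profile, in the worst case over orderings of its coordinates, up to a factor $O(w)$. In dimension $D$ it is always $O(K+\sqrt{KD})$. We also show that every worst-case optimal correlated sampling strategy on $D$ items has cost $\Omega(D^{1/3}/w)$ in this model.

## Introduction

For non-zero vectors $v,v'\in\mathbb R_+^D$, the weighted Jaccard similarity is

$$J(v,v')=\frac{\sum_i\min\{v_i,v'_i\}}{\sum_i\max\{v_i,v'_i\}}.$$

We call a random hash function $h$ *exact* if $P[h(v)=h(v')]=J(v,v')$ for all such pairs. Applications need $K$ independent hashes of each vector.

Two families of exact methods are in use. The first reads all $d$ non-zero entries. It includes consistent weighted sampling (CWS) (Manasse, McSherry, and Talwar 2010; Ioffe 2010), BagMinHash (Ertl 2018) and DartMinHash (Christiani 2020). The second is rejection sampling (Kleinberg and Tardos 1999; Charikar 2002; Shrivastava 2016). Given public bounds $m_i\ge v_i$, it tests random points under these bounds until one falls under $v$. This takes $K/s$ reads on average, where $s=\sum_i v_i/\sum_i m_i$ is the *effective sparsity*.

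Li and Li (2021) accelerated RS by tabulating $L$ points per hash and stopping early, at the price of some invalid samples. Their method, ERS, is fast on dense data and loses its advantage on very sparse data. This leaves a basic question open. Are $d$ and $1/s$ properties of two particular techniques, which a different hash function or data structure could avoid? What quantity governs the cost of hashing a given collection of vectors?

We show that, up to the word size, the only improvement available is a better choice of the bounds $m_i$.

### From Tabulating the Seeds to Indexing the Data

**Setting.** Data vectors lie in $\mathcal V=\{0,\dots,W\}^D\setminus\{0\}$. We write $\|\cdot\|$ for the $\ell_1$ norm and $e_i$ for the unit vectors. A word has $w\ge\log_2(DW+1)$ bits. Our results apply to a class of samplers that is wider than exact hashing.

**Definition 1.** A *consistent sampler* is a random map $I$ from the non-zero vectors of $\mathbb Q_+^D$ to $[D]$ such that

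1. $P[I(v)=i]=v_i/\|v\|$;
2. almost surely, if $v'\le v$ and $v'_{I(v)}=v_{I(v)}$, then $I(v')=I(v)$.

Every exact hash determines a consistent sampler (Lemma 1). Gumbel-max sampling with shared noise is another example.

**Algorithms.** Let $I_1,\dots,I_K$ be independent copies of a consistent sampler. We call their randomness the *seeds*. An algorithm has two parts.

- An *index* of at most $2^w$ words is computed from $v$ in any way, without the seeds.
- A query procedure knows all the seeds and outputs guesses $\hat I_1,\dots,\hat I_K$. It makes adaptive *probes*, each reading one word of the index or one entry of $v$.

The two parts may share auxiliary randomness that is independent of the seeds. Computation and data-independent tables are free. The cost and the error on $v$ are

$$T(v)=K+\mathbb E[\text{number of probes}],\qquad \delta(v)=\frac1K\sum_{k=1}^K P[\hat I_k\ne I_k(v)].$$

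We assume that $T(v)$ is finite. The model contains all the methods above, with invalid ERS samples counted as errors. It also allows prefix sums, sorted lists, search trees and sketches. An index that knew the seeds could simply store the answers. Proposition 1 treats such indexes when they are too small to do so.

### Our Contributions

- **Universality.** Every error-free algorithm is matched on every vector by RS under a stored envelope, up to a factor $O(w)$ in cost (Theorem 1). Thus the cost of hashing any class of vectors is, up to this factor, a covering problem.
- **Early stopping.** Every algorithm with errors is matched on every vector by early-stopped RS. The error grows by $\varepsilon$ and the cost by a factor $O(\varepsilon^{-8}w)$ (Theorem 2).
- **A replacement for $d$ and $1/s$.** For the coordinate permutations of any given vector, we give closed formulas for the optimal cost and error, up to overheads of the same form (Theorem 3).
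- **Correlated sampling.** Every strategy that meets the optimal disagreement bound $2\Delta/(1+\Delta)$ at all total variation distances $\Delta$ has worst-case cost $\Omega(D^{1/3}/w)$ (Theorem 4).

**Earlier work.** Known optimality results for RS restrict access to the data. Block and Polyanskiy (2023) study selection among independent proposals. Zhang (2026) proves that RS is pointwise optimal among exact samplers that read individual weights within public intervals. Chewi et al. (2021) study the queries needed to build envelopes for shape-constrained distributions. These results concern uncoordinated samples, which an index of prefix sums delivers in $O(\log D)$ probes each. In our setting the difficulty comes from consistency.

Several ingredients are borrowed. Lemma 1 is a weighted form of the completeness theorem of Broder and Mitzenmacher (2001). Lemma 2 parallels the characterization of min-wise independence by Broder et al. (2000). Treating probe transcripts as rectangles is standard (Miltersen et al. 1998). For one hash of a random binary vector, the square-root lower bound is the phenomenon found for set disjointness by Babai, Frankl, and Simon (1986). Mussmann, Levy, and Ermon (2017) draw one Gumbel-max sample by treating the largest $\sqrt D$ weights separately, and the upper bound in Theorem 3 follows their idea. The main new step is to extract envelopes from an arbitrary algorithm, for arbitrary data.

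## Rejection Sampling with a Stored Envelope: Codeword + Early Stop

We use the Poisson form of RS (Maddison, Tarlow, and Minka 2014; Christiani 2020). Row $k$ of the table is a unit-rate Poisson process of *darts* $(i,y,\text{time})$ in $[D]\times(0,\infty)^2$. A dart lies *under* $v$ if $y\le v_i$. Let $h_k(v)$ be the earliest dart under $v$. This hash is exact, since the earliest dart under $\max\{v,v'\}$ lies under $\min\{v,v'\}$ with probability $J(v,v')$.

An *envelope* is any vector $u\in\mathbb R_+^D$. A *codebook* assigns prefix-free codewords to envelopes and is fixed independently of the seeds. The index of $v$ is a single codeword. A codeword longer than $D$ words can be replaced by an instruction to read $v$ and use $u=v$.

**Algorithm 1: RS with a stored envelope**

```
Input: vector v, its codeword, row length L (possibly infinite)
Read the codeword and decode the envelope u
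For k = 1 to K
    Scan the first L darts under u in row k, in order of time
    Output the first of them that lies under v, or E if none does
End For
```

With $u=(m_1,\dots,m_D)$ this is ERS before densification. The output is the dart itself rather than the number of attempts, so vectors with different envelopes remain comparable.

**Probe Complexity.** Define the inflation and the uncovered mass of an envelope by

$$r(u,v)=\frac{\|u\|}{\|v\|},\qquad \eta(u,v)=\frac{\sum_i(v_i-u_i)_+}{\|v\|}.$$

If $u\ge v$ and $L=\infty$, the algorithm is error-free and reads $Kr$ entries on average.

For finite $L$ it reads at most $KL$ entries. It returns $h_k(v)$ whenever this dart lies under $u$ and is among the first $L$ darts under $\max\{u,v\}$. Hence its error is at most

$$\eta+e^{-L/(1+r)}.\tag{1}$$

## Theoretical Analysis

All implied constants in the theorems are absolute.

**Theorem 1.** *Take any consistent sampler, any class $\mathcal C\subseteq\mathcal V$, and any algorithm with $\delta(v)=0$ on $\mathcal C$. There is a codebook in which every $v\in\mathcal C$ has an envelope $u\ge v$ with a codeword of $O(T(v))$ words and*

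$$r(u,v)=O\big(wT(v)/K\big).$$

*Consequently, Algorithm 1 computes $K$ independent exact hashes of each $v\in\mathcal C$ at cost $O(wT(v))$.*

**Theorem 2.** *Take any consistent sampler, any algorithm, and $0<\varepsilon<1$. There is a codebook in which every $v\in\mathcal V$ has an envelope $u$ with a codeword of $O(\varepsilon^{-4}T(v))$ words and*

$$r(u,v)=O\big(\varepsilon^{-7}wT(v)/K\big),\qquad \eta(u,v)\le\delta(v)+\varepsilon.$$

*Consequently, Algorithm 1 has error at most $\delta(v)+2\varepsilon$ on each $v$, using $O(\varepsilon^{-8}wT(v))$ probes in the worst case.*

For fixed $\varepsilon$, and up to these overheads, an index therefore never needs to be longer than the cost of a query. Once it has been read, all remaining probes can be made in parallel. We do not claim that the codebooks can be constructed efficiently.

**Remark 1.** The factor $w$ cannot be replaced by $o(w/\log w)$. Let $K=W=1$, $D\ge D_0=w^3$, $a=\lfloor w/\log_2D_0\rfloor$ and $d=\lceil D_0/a\rceil$. Consider the binary vectors with $d$ ones, all among the first $D_0$ coordinates. One address can list the coordinates of $a$ darts, and the word stored there can identify the first that lies under $v$. So $T(v)=O(1)$ is achievable. However, an envelope of norm at most $D_0/2$ covers at most a $2^{-d}$ fraction of the class. Some vector therefore needs a codeword of at least $d\ge w^2$ bits, or has $r=\Omega(w/\log w)$.

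### The Structure Forced by Exactness

**Lemma 1.** *Every exact hash $h$ defines a consistent sampler $I$. Given $h$, the value $h(v)$ determines $I(v)$.*

*Proof.* There are countably many rational vectors, so null events can be discarded simultaneously. Vectors with disjoint supports almost surely have different hashes. The events $\{h(v)=h(v_ie_i)\}$, for $v_i>0$, are therefore disjoint. Their probabilities $v_i/\|v\|$ sum to one. Let $I(v)$ be the index of the event that occurs. It is the only $i$ for which $h(v)=h(ye_i)$ for some rational $y>0$.

Now let $0\ne v'\le v$. For $v'_i>0$, consider

$$E_i=\{h(v)=h(v'),\ I(v')=i\}\ \subseteq\ F_i=\{h(v)=h(v'_ie_i)\}.$$

Both $\sum_iP(E_i)$ and $\sum_iP(F_i)$ equal $\|v'\|/\|v\|$, so $E_i=F_i$ almost surely. If $I(v)=i$ and $v'_i=v_i$, then $F_i$ occurs, and hence $I(v')=i$. ∎

A consistent sampler need not use independent randomness for different coordinates. Nevertheless, independence appears when we compare the coordinates with a fixed reference weight. Fix a coordinate $o$ and a rational $z>0$. Let $v^\circ$ be $v$ with coordinate $o$ set to zero, and define the *contenders* of $v$ by

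$$A(v)=\{i\ne o:\ I(ze_o+v_ie_i)=i\}.$$

**Lemma 2.** *The following hold for $v\in\mathcal V$.*

*(a) $P[A(v)=\emptyset]=z/(z+\|v^\circ\|)$. If $A(v)\neq\emptyset$ and $I(v)\ne o$, then $I(v)\in A(v)$.*

*(b) There are thresholds $\theta_i$, not depending on $v$, with $A(v)=\{i\neq o:v_i\ge\theta_i\}$. On an enlarged probability space there is an exponential variable $\tau$ of rate $z$ such that, given $\tau$, the thresholds are independent and $P[\theta_i>y\mid\tau]=e^{-\tau y}$ for $y=0,\dots,W$.*

*Proof.* Let $j=I(ze_o+v^\circ)$. If $j=o$, consistency gives $A(v)=\emptyset$. If $j\ne o$, it gives $j\in A(v)$ and $I(v^\circ)=j$. Also $I(v^\circ)=I(v)$ when $I(v)\neq o$. This proves (a).

If $I(ze_o+ye_i)=o$, the same holds for smaller $y$. This defines $\theta_i\in\{1,\dots,W,\infty\}$. By (a),

$$P[\theta_i>v_i\text{ for all }i\ne o]=\frac z{z+\|v^\circ\|}=\int_0^\infty ze^{-z\tau}\prod_{i\ne o}e^{-\tau v_i}\,d\tau.$$

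These probabilities determine the law of $\theta$, so it is the stated mixture. Draw $\tau$ from its conditional law given $\theta$ in that mixture. ∎

We write $A_k,\theta_{k,i},\tau_k$ for independent copies attached to $I_k$, and $\omega$ for the seeds together with the $\tau_k$.

### Groups and Transcripts

Divide the data vectors into *groups* according to powers of two $n$ and $T$ with $n\le\|v\|<2n$ and $T\le T(v)<2T$. We construct envelopes for each group separately. A codeword names its group in $O(w+T)$ bits and then names an envelope.

Within a group, we stop the algorithm after some number $t$ of probes, making arbitrary guesses if it has not finished. Shorter runs are padded. We then probe the $K$ entries $v_{\hat I_k}$. The *transcript* $\Pi=\Pi(\omega,v)$ lists all probed locations and their contents. It has at most $2^c$ possible values, where $c=3w(t+K)$.

Fix the auxiliary randomness. Let $\mathcal B_\pi$ be the set of vectors in the group whose stored contents agree with $\pi$. Induction on the probes gives the rectangle property:

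**(R)** If $\Pi(\omega,v)=\pi$, then the vectors of the group with transcript $\pi$ under $\omega$ are exactly those of $\mathcal B_\pi$. The runs on these vectors are identical.

We also use a consequence of Jensen's inequality. For finitely many random variables $X_\pi$ and any random index $\Pi$,

$$\mathbb E X_\Pi\le\ln\sum_\pi\mathbb Ee^{X_\pi}.\tag{2}$$

### Error-Free Algorithms

*Proof of Theorem 1.* We first remove the auxiliary randomness. Almost every value of it gives an algorithm that is error-free on $\mathcal C$. For each $v$, with probability at least $1/2$, this algorithm makes at most $2T(v)$ probes on average. Since $|\mathcal C|<2^{DW}$, some list of $DW$ values contains such a value for every $v$. We split the groups according to this value, which adds at most $w$ bits to a codeword.

Fix a group and take $t=32T$. A run is unfinished with probability at most $1/8$. For non-empty $\mathcal B_\pi$, let $u_\pi$ be its coordinatewise maximum. These at most $2^c$ vectors are our envelopes, and $c=O(wT)$. Their entries are smaller than $2n$, so we are done if $D<8$. Assume $D\ge8$.

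Fix $v$ in the group, and suppose its run finishes with transcript $\pi$. By (R), almost surely all $v'\in\mathcal B_\pi$ have $I_k(v')=I_k(v)$. They also have the same entry in that coordinate, since it was probed. Some $v'\in\mathcal B_\pi$ agrees with $u_\pi$ at coordinate $I_k(u_\pi)$, and consistency gives $I_k(v')=I_k(u_\pi)$. Therefore

$$I_k(u_\pi)=I_k(v),\quad\text{and $u_\pi$ agrees with $v$ in this coordinate.}\tag{3}$$

Apply Lemma 2 with $z=\|v\|$ and with $o$ chosen so that $v_o\le\|v\|/8$. Consider only transcripts with $v\in\mathcal B_\pi$, and put

$$x=\min_\pi\frac{\|u_\pi^\circ\|}{z},\qquad N_\pi=\#\Big\{k:\ \tau_k\ge\frac1{8z},\ A_k(u_\pi)=\emptyset\Big\}.$$

For fixed $\pi$, the indices $k$ are counted independently, each with probability at most $e^{-x/8}$. Hence $\mathbb Ee^{xN_\pi/8}\le2^K$, and (2) gives

$$\frac x8\,\mathbb EN_\Pi\le c+K.$$

On the other hand, suppose that $A_k(v)=\emptyset$, the run finishes, $I_k(v)\ne o$, and $\tau_k\ge1/(8z)$. This has probability at least $\frac12-\frac38=\frac18$. If $A_k(u_\Pi)$ were non-empty, Lemma 2(a) and (3) would put $I_k(v)$ in $A_k(u_\Pi)$, and hence in $A_k(v)$. So $k$ is counted in $N_\Pi$.

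Thus $\mathbb EN_\Pi\ge K/8$ and $x\le64(c+K)/K$. The transcript attaining $x$ has $u_\pi\ge v$ and $r(u_\pi,v)\le x+2=O(wT/K)$. ∎

### Algorithms with Errors

When errors are allowed, the maximum of $\mathcal B_\pi$ can be very large, so we use coordinatewise quantiles. The main point is that an algorithm can rarely find the correct sample among coordinates that these quantiles rarely cover.

Let $\varepsilon\le1/11$ be a positive rational with $D\ge1/\varepsilon$. Fix a group, and let $\delta'(v)$ be the error of the stopped algorithm. Set

$$R=\frac{\ln(1/\varepsilon)}{\varepsilon},\qquad \gamma=\frac\varepsilon R,\qquad \Lambda=\frac{cR}{K\varepsilon^2},\qquad m=\Big\lceil\frac{\ln(1/\varepsilon)}\gamma\Big\rceil.$$

Note that $\Lambda\ge1$.

**Lemma 3.** *For every distribution $\mu$ on the group, there is a set $\mathcal U\subseteq\{0,\dots,W\}^D$ of at most $2^{cm}$ envelopes, each of norm at most $2n\Lambda m$, such that*

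$$\mathbb E_{V\sim\mu}\min_{u\in\mathcal U}\eta(u,V)\le\mathbb E_{V\sim\mu}\,\delta'(V)+9\varepsilon.$$

*Proof.* Let $V\sim\mu$ be independent of $\omega$. Fix the auxiliary randomness so that the average error is at most $\mathbb E\delta'(V)$. Choose $o$ with $\mathbb E[V_o/\|V\|]\le1/D\le\varepsilon$, and apply Lemma 2 with $z=\varepsilon n$.

**Step 1: envelopes from transcripts.** When $\mu(\mathcal B_\pi)>0$, let $\mu_\pi$ be $\mu$ conditioned on $\mathcal B_\pi$. By (R), this is the law of $V$ given $\omega$ and $\Pi=\pi$. Let $u_{\pi,i}$ be the largest $y\in\{0,\dots,W\}$ with $\mu_\pi(v_i\ge y)\ge1/\Lambda$. The definition and Markov's inequality give

$$\mu_\pi(v_i>u_{\pi,i})\le1/\Lambda,\qquad \|u_\pi\|\le2n\Lambda.\tag{4}$$

Say that $\pi$ *covers* coordinate $i$ of $v$ if $v_i\le u_{\pi,i}$. The transcript of a run covers all its guessed coordinates, because their entries were probed.

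For $v$ in the support of $\mu$, define its *hidden* coordinates by

$$H(v)=\{i\ne o:\ P_\omega[\Pi(\omega,v)\text{ covers coordinate $i$ of $v$}]\le\gamma\}.$$

This set does not depend on $\omega$. Split it into the part $H^+(\pi,v)$ covered by $\pi$ and the remainder $H^-(\pi,v)$.

**Step 2: few hidden contenders are covered.** Let $\chi_k=\mathbf 1\{\tau_k\le R/n\}$. For $i\ne o$, put

$$a_k(i,v)=\chi_k\mathbf 1\{v_i\ge\theta_{k,i}\},\qquad \bar a_k(i,v)=\chi_k(1-e^{-\tau_kv_i})\le\frac{Rv_i}n.$$

By Lemma 2(b), $\bar a_k$ is the conditional mean of $a_k$ given $\tau_k$. We claim that

$$X:=\mathbb E\sum_k\sum_{i\in H^+(\Pi,V)}a_k(i,V)\le4K\varepsilon.\tag{5}$$

Since $H(V)$ depends only on $V$, the sum of $a_k-\bar a_k$ over all of $H(V)$ has mean zero. Therefore

$$X=\mathbb E\sum_k\sum_{i\in H^+(\Pi,V)}\bar a_k(i,V)+\mathbb E\sum_k\sum_{i\in H^-(\Pi,V)}\big(\bar a_k(i,V)-a_k(i,V)\big).$$

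Given $V$, each hidden coordinate is covered with probability at most $\gamma$. Using $\bar a_k\le RV_i/n$, the first term is at most $2KR\gamma=2K\varepsilon$.

For the second term, define for each fixed $\pi$

$$f_{\pi,k,i}=\sum_v\mu_\pi(v)\,\mathbf 1\{i\in H^-(\pi,v)\}\,a_k(i,v).$$

Define $\bar f_{\pi,k,i}$ in the same way from $\bar a_k$, and let $Y_\pi=\sum_{k,i}(\bar f_{\pi,k,i}-f_{\pi,k,i})$. Conditioning on $(\omega,\Pi)$ shows that the second term equals $\mathbb EY_\Pi$.

Keep $\pi$ fixed and condition only on $\tau_1,\dots,\tau_K$. Each $f_{\pi,k,i}$ is a function of $\theta_{k,i}$, so these variables are independent. By (4) they lie in $[0,1/\Lambda]$. Their means $\bar f_{\pi,k,i}$ sum to at most $2KR$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ now gives, for every $\lambda>0$,

$$\mathbb E[e^{\lambda Y_\pi}\mid\tau_1,\dots,\tau_K]\le\exp\Big(\frac{\lambda^2}{2\Lambda}\sum_{k,i}\bar f_{\pi,k,i}\Big)\le\exp\Big(\frac{\lambda^2KR}\Lambda\Big).$$

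By (2), $\mathbb EY_\Pi\le c/\lambda+\lambda KR/\Lambda$. The best $\lambda$ gives $2\sqrt{cKR/\Lambda}=2K\varepsilon$. This proves (5).

**Step 3: hidden mass causes errors.** Let

$$\rho=\mathbb E\sum_{i\in H(V)}\frac{V_i}{\|V\|}=P[I_k(V)\in H(V)].$$

Suppose that $i=I_k(V)$ is hidden, the $k$-th guess is correct, $A_k(V)\ne\emptyset$, and $\chi_k=1$. Then $i$ is covered, and Lemma 2(a) gives $a_k(i,V)=1$. So $(k,i)$ contributes one to the sum in (5).

The last two conditions rarely fail:

$$P[A_k(V)=\emptyset]\le\mathbb E\frac{z+V_o}{\|V\|}\le2\varepsilon,\qquad P[\chi_k=0]=e^{-zR/n}=\varepsilon.$$

Averaging over $k$ and using (5), we obtain $\rho\le\mathbb E\delta'(V)+7\varepsilon$.

**Step 4: covering the other coordinates.** Let $\mathcal U$ consist of all coordinatewise maxima of $m$ of the vectors $u_\pi$, with repetition allowed. Its size and norms are as claimed.

For a fixed $v$, take the transcripts of $m$ independent runs. A coordinate outside $H(v)\cup\{o\}$ is covered by none of them with probability at most $(1-\gamma)^m\le\varepsilon$. Hence some $u\in\mathcal U$ satisfies

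$$\eta(u,v)\le\sum_{i\in H(v)}\frac{v_i}{\|v\|}+\frac{v_o}{\|v\|}+\varepsilon.$$

The mean of the right side is at most $\rho+2\varepsilon$. ∎

*Proof of Theorem 2.* After rescaling $\varepsilon$, it suffices to obtain $\eta\le\delta(v)+11\varepsilon$ for rational $\varepsilon\le1/11$. If $D<1/\varepsilon$, the constant envelope of height $2n$ has $\eta=0$ and $r\le2/\varepsilon$. Otherwise take $t=\lceil2T/\varepsilon\rceil$. Then $\delta'\le\delta+\varepsilon$ and $c=O(wT/\varepsilon)$.

Consider the finite game in which one player picks $v$ in the group, and the other picks a set $\mathcal U$ obeying the size and norm bounds of Lemma 3. The payoff is $\min_{u\in\mathcal U}\eta(u,v)-\delta'(v)$. By Lemma 3 and the minimax theorem, there is a random $\mathcal U$ with

$$\mathbb E\min_{u\in\mathcal U}\eta(u,v)\le\delta'(v)+9\varepsilon\qquad\text{for every $v$ in the group.}$$

Since $0\le\eta\le1$, Markov's inequality shows that the minimum is at most $\delta'(v)+10\varepsilon$ with probability at least $\varepsilon$. The group has fewer than $2^{DW}$ vectors. With positive probability, the union of $\lceil DW/\varepsilon\rceil$ independent copies of $\mathcal U$ therefore serves all of them.

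An envelope in this union is named by $cm+O(w+\log(1/\varepsilon))=O(\varepsilon^{-4}wT)$ bits. Its inflation is at most $2\Lambda m=O(\varepsilon^{-7}wT/K)$. The last assertion of the theorem follows from (1), taking $L=\lceil(1+\bar r)\ln(1/\varepsilon)\rceil$, where $\bar r$ is the group's bound on the inflation. ∎

### The Role of the Assumptions

An index may be built with knowledge of the seeds, and later asked for individual samples. This is of little help when the number of possible requests is much larger than the index.

**Proposition 1.** *Let an index of $B$ bits depend on $v$ and on $N$ independent seeds. Suppose that a procedure seeing only $k$ and seed $k$ guesses $I_k(v)$ in at most $t$ probes, with error $\delta(v)$ on average over $k$. Then there is an algorithm in our model with $K=1$, at most $t$ probes, and error at most $\delta(v)+\sqrt{B/(2N)}$.*

*Proof.* Fix $v$. The seeds are independent, so their mutual informations with the index sum to at most $B$ nats. By Pinsker's and Jensen's inequalities, replacing seed $k$ by a fresh one after the index is built changes the average error by at most $\sqrt{B/(2N)}$. Treat a uniform $k$ and the $N$ old seeds as auxiliary randomness. ∎

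**Remark 2.** Our error is measured against a consistent sampler. It cannot be replaced by the requirement that collision probabilities be within $\varepsilon$ of $J$. By the sampling argument of Newman (1991), a uniform choice among $O(D\log(W+1)/\varepsilon^2)$ fixed hash functions meets that requirement on $\mathcal V$. An index with that many words can store all their samples.

## Applications

### The Cost of Every Weight Profile

Let $p_1\ge p_2\ge\cdots$ be the entries of $v/\|v\|$ in sorted order, with $p_i=0$ for $i>D$. For integers $S\ge K$, define

$$\kappa(v)=K+\min_{j\ge0}\big(j+KDp_{j+1}\big),\qquad \Phi(v,S)=\sum_{i>S}\Big(p_i-\frac S{KD}\Big)_+.$$

For a permutation $\sigma$, let $v^\sigma$ place the $i$-th largest entry of $v$ at coordinate $\sigma(i)$.

**Theorem 3.** *The following hold for every $v\in\mathcal V$ and $0<\varepsilon<1$. The lower bounds hold for every consistent sampler.*

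*(a) With an explicit envelope, Algorithm 1 is error-free at cost $O(\kappa(v))$, and $\kappa(v)\le K+2\sqrt{KD}$. Every algorithm that is error-free on all $v^\sigma$ has $\max_\sigma T(v^\sigma)=\Omega(\kappa(v)/w)$.*

*(b) With an explicit envelope, Algorithm 1 has error at most $\Phi(v,S)+\varepsilon$ using $O(S\ln(e/\varepsilon))$ probes. Every algorithm with $T(v^\sigma)\le T$ for all $\sigma$ has $\mathbb E_\sigma\delta(v^\sigma)\ge\Phi(v,S')-\varepsilon$, for uniform $\sigma$ and some $S'=O(\varepsilon^{-8}wT)$.*

We use the comparison theorem of Hoeffding (1963, Theorem 4). For a sum $X$ of draws without replacement from a finite population, and any real $\lambda$, $\mathbb Ee^{\lambda X}$ is at most its value for draws with replacement.

*Proof.* (a) Store the $j$ largest entries with their coordinates. Give every other coordinate the height $p_{j+1}\|v\|$. This takes $O(j+1)$ words and gives $u\ge v$ with $r\le1+Dp_{j+1}$. Choosing the best $j$ gives cost $O(\kappa(v))$. Taking $j=\lfloor\sqrt{KD}\rfloor$ and using $p_{j+1}\le1/(j+1)$ bounds $\kappa(v)$.

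For the lower bound, let $T=\max_\sigma T(v^\sigma)$. By Theorem 1, all $v^\sigma$ are covered by at most $2^b$ envelopes of norm at most $r\|v\|$, where the integer $b$ and $Kr$ are both $O(wT)$. Each envelope exceeds $2r\|v\|/D$ on at most $D/2$ coordinates. If $p_{b+1}>2r/D$, a given envelope therefore covers $v^\sigma$ with probability at most $2^{-b-1}$. This is impossible. Hence $\kappa(v)\le K+b+2Kr=O(wT)$.

(b) Store $\|v\|$ and the $S$ largest entries, and give the other coordinates the height $S\|v\|/(KD)$. Then $r\le1+S/K$ and $\eta=\Phi(v,S)$, so (1) gives the upper bound.

For the lower bound, Theorem 2 supplies at most $2^b$ envelopes of norm at most $r\|v\|$. Here $r\ge1$, and both $b$ and $Kr$ are $O(\varepsilon^{-7}wT)$. Let $S'=\lceil\max\{b,Kr\}/\varepsilon\rceil$. For each envelope $u$, the set $Q_u=\{i:u_i>S'\|v\|/(KD)\}$ has at most $\varepsilon D$ elements, and

$$\eta(u,v^\sigma)\ge\Phi(v,S')-Y_u,\qquad Y_u=\sum_{i>S'}p_i\,\mathbf 1\{\sigma(i)\in Q_u\}.$$

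We have $S'p_i\le1$ for $i>S'$, and $e^x\le1+2x$ on $[0,1]$. Hoeffding's theorem gives

$$\mathbb Ee^{S'Y_u}\le(1+2S'/D)^{\varepsilon D}\le e^{2\varepsilon S'}.$$

By (2), $\mathbb E\max_uY_u\le2\varepsilon+b/S'\le3\varepsilon$. Thus $\mathbb E_\sigma\delta(v^\sigma)\ge\Phi(v,S')-4\varepsilon$, and we rescale $\varepsilon$. ∎

**Binary data.** With $d$ ones and $s=d/D$,

$$\kappa=K+\min\{d,K/s\},\qquad \Phi=(1-S/d)_+\,(1-Ss/K)_+.$$

So the better of the two classical families makes an optimal number of reads, up to a factor $O(w)$. This remains true if only 1% of the samples have to be correct.

**Heavy-tailed data.** Suppose $p_i$ is of order $i^{-a}$ for a fixed $a>1$, and $K\le D$. Then $\kappa$ is of order $K+(KD)^{1/(1+a)}$. Here $d=D$, and any bounds $m_i$ valid for all orderings give $1/s=\Omega(D)$. For $K\le D^{1-\Omega(1)}$, both classical families therefore make polynomially more reads than necessary.

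### Optimal Correlated Sampling

A correlated sampling strategy is a random map $I$ from distributions on $[D]$ to $[D]$, with $I(p)$ distributed as $p$. Call it *optimal* if $P[I(p)\ne I(p')]\le2\Delta/(1+\Delta)$ for every pair, where $\Delta$ is their total variation distance. RS achieves this bound (Kleinberg and Tardos 1999; Holenstein 2007), and no smaller function of $\Delta$ works for all $D$ (Bavarian et al. 2016). Such a strategy is not assumed to be consistent, so a separate argument is needed.

**Theorem 4.** *Let $I$ be any optimal strategy and $d=\lfloor D^{2/3}\rfloor$. Suppose an algorithm, using an arbitrary seed-independent index, makes at most $t$ probes and outputs $I(p)$ with probability at least $3/4$ whenever $p$ is uniform on $d$ items. Then $t+1=\Omega(D^{1/3}/w)$.*

*Proof.* We may assume that $D$ is large. Identify a $d$-set with its indicator vector and its uniform distribution. For two $d$-sets, optimality says that $P[I(B)=I(B')]\ge|B\cap B'|/|B\cup B'|$.

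**Step 1: every set has a winner.** For $|C|\ge d$, say that $x\in C$ *wins* $C$ if $I(B)=x$ for every $d$-set $B$ with $x\in B\subseteq C$. A winner is unique. It also wins each subset of size at least $d$ that contains it. We show that almost surely every $C$ has a winner. This is clear when $|C|=d$.

For $|C|=d+1$ we use the configuration studied by Bavarian et al. (2016). The $d+1$ subsets of size $d$ cannot all select the same element. So at most $\binom d2$ pairs of them agree, with equality only if $d$ of them select one element, which is then a winner. The expected number of agreeing pairs is at least $\binom{d+1}2\frac{d-1}{d+1}=\binom d2$. Equality therefore holds almost surely.

For $|C|=N\ge d+2$, use induction, and let $g(x)$ win $C\setminus\{x\}$. Unless $g(x)=y$ or $g(y)=x$, both $g(x)$ and $g(y)$ win $C\setminus\{x,y\}$ and are equal. Hence $g$ differs on at most $N$ pairs. If every value were taken at most $N-2$ times, it would differ on at least $2(N-2)>N$ pairs. So some $x$ equals $g(y)$ for all $y\ne x$, and $x$ wins $C$.

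The winner is uniform when $d<|C|\le2d-1$. Indeed, every $Z\subset C$ of size $2d-|C|$ is the intersection of two $d$-sets with union $C$. These can agree only if the winner is in $Z$, so that event has probability at least $|Z|/|C|$. Averaging over $Z$ forces equality for every $Z$, and hence uniformity.

**Step 2: contenders.** Fix a $d$-set $F$, and let $A=\{x\notin F:x\text{ wins }F\cup\{x\}\}$. For $Z$ disjoint from $F$, we have $A\cap Z=\emptyset$ exactly when the winner of $F\cup Z$ lies in $F$. If $|Z|=j\le d-1$, this has probability $d/(d+j)=\mathbb Ee^{-j\tau}$, where $\tau$ is exponential of rate $d$. By inclusion–exclusion,

$$P[Z\subseteq A]=\mathbb E(1-e^{-\tau})^j\le j!/d^j.\tag{6}$$

Let $V\sim\mu$ be a uniform $d$-set outside $F$, independent of the seed, and put $s=d/(D-d)$. Fix the auxiliary randomness so that the average error is at most $1/4$. Form transcripts as before, with $K=1$ and $c=3w(t+1)$. We may assume $c\le d-1$, since otherwise we are done.

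With probability at least $(d-1)/(2d-1)\ge0.45$, the set $A$ meets $V$. In that case $I(V)$ wins $F\cup V$ and lies in $A$. So the output lies in $A\cap V$ with probability at least $0.2$.

Let $q_\pi(x)=\mu_\pi(x\in V)$ and $Q_\pi=\{x\notin F:|q_\pi(x)-s|>s/10\}$. An output that lies in $V$ has been probed, so it has $q_\Pi=1$ and belongs to $Q_\Pi$. By (R),

$$\mathbb E\sum_{x\in A\cap Q_\Pi}q_\Pi(x)\ge0.2,\qquad \mathbb E\sum_{x\in A}\big(q_\Pi(x)-s\big)=0.$$

By (6), $\mathbb E|A|\le1/s$. The terms outside $Q_\Pi$ therefore contribute at most $0.1$ in absolute value to the second expectation. It follows that

$$s\,\mathbb E|A\cap Q_\Pi|\ge0.1.\tag{7}$$

**Step 3: a short transcript cannot achieve (7).** Put $\ell_\pi=\ln(1/\mu(\mathcal B_\pi))$. For any $Q$ disjoint from $F$ and $|\lambda|\le1$, Jensen's inequality and Hoeffding's theorem give

$$\lambda\sum_{x\in Q}q_\pi(x)\le\ell_\pi+\ln\mathbb Ee^{\lambda|V\cap Q|}\le\ell_\pi+s|Q|(\lambda+\lambda^2).$$

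Apply this with $\lambda=1/20$ to the part of $Q_\pi$ where $q_\pi>s$, and with $\lambda=-1/20$ to the rest. We obtain $s|Q_\pi|\le800\,\ell_\pi$. Also $P[\Pi=\pi]\le\mu(\mathcal B_\pi)$, so $P[\ell_\Pi>c+x]\le e^{-x}$ for $x\ge0$. Hence $(\mathbb E\ell_\Pi^2)^{1/2}\le2c$.

By (6), the $c$-th factorial moment of $|A\cap Q_\pi|$ is at most $(c|Q_\pi|/d)^c$. Consequently,

$$G_\pi=\frac{d\,(|A\cap Q_\pi|-c)_+}{c\,|Q_\pi|}$$

satisfies $\mathbb EG_\pi^c\le1$, where $G_\pi=0$ if $Q_\pi$ is empty. Summing over transcripts gives $\mathbb EG_\Pi^c\le2^c$, so $(\mathbb EG_\Pi^2)^{1/2}\le2$. By (7) and the Cauchy–Schwarz inequality,

$$0.1\le cs+\frac cd\,\mathbb E\big[G_\Pi\cdot s|Q_\Pi|\big]\le cs+\frac{3200\,c^2}d.$$

Thus $c=\Omega(\min\{1/s,\sqrt d\})=\Omega(D^{1/3})$. ∎

For example, let the items be strings of $n$ bits, and let the index hold the number of support points with each prefix. An ordinary sample then takes $O(n)$ queries, while every optimal correlated sampling strategy needs $\Omega(2^{n/3}/n)$ in the worst case.

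## Conclusion

In the cell-probe model with a seed-independent index, every algorithm for independent exact weighted Jaccard hashes can be replaced by one that stores an envelope and runs rejection sampling under it. The cost grows by a factor $O(w)$ on each input. Early stopping likewise matches every trade-off between probes and errors, up to $\varepsilon$ in the error and $w\cdot\mathrm{poly}(1/\varepsilon)$ in the cost. The two classical families correspond to the extreme envelopes, namely the vector itself and a single public bound. It remains open to identify the classes of data for which near-optimal codebooks can also be constructed and decoded efficiently.

## References

Babai, L.; Frankl, P.; and Simon, J. 1986. Complexity classes in communication complexity theory. In *FOCS*.

Bavarian, M.; Ghazi, B.; Haramaty, E.; Kamath, P.; Rivest, R. L.; and Sudan, M. 2016. The Optimality of Correlated Sampling. arXiv:1612.01041.

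Block, A.; and Polyanskiy, Y. 2023. The Sample Complexity of Approximate Rejection Sampling with Applications to Smoothed Online Learning. arXiv:2302.04658.

Broder, A. Z.; Charikar, M.; Frieze, A. M.; and Mitzenmacher, M. 2000. Min-Wise Independent Permutations. *Journal of Computer and System Sciences* 60: 630–659.

Broder, A. Z.; and Mitzenmacher, M. 2001. Completeness and Robustness Properties of Min-Wise Independent Permutations. *Random Structures & Algorithms* 18.

Charikar, M. S. 2002. Similarity estimation techniques from rounding algorithms. In *STOC*.

Chewi, S.; Gerber, P.; Lu, C.; Le Gouic, T.; and Rigollet, P. 2021. Rejection sampling from shape-constrained distributions in sublinear time. arXiv:2105.14166.

Christiani, T. 2020. DartMinHash: Fast Sketching for Weighted Sets. arXiv:2005.11547.

Ertl, O. 2018. BagMinHash – Minwise Hashing Algorithm for Weighted Sets. In *KDD*.

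Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58: 13–30.

Holenstein, T. 2007. Parallel repetition: simplifications and the no-signaling case. In *STOC*.

Ioffe, S. 2010. Improved Consistent Sampling, Weighted Minhash and L1 Sketching. In *ICDM*.

Kleinberg, J.; and Tardos, E. 1999. Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields. In *FOCS*.

Li, X.; and Li, P. 2021. Rejection Sampling for Weighted Jaccard Similarity Revisited. In *AAAI*.

Maddison, C. J.; Tarlow, D.; and Minka, T. 2014. A* Sampling. In *NIPS*.

Manasse, M.; McSherry, F.; and Talwar, K. 2010. Consistent Weighted Sampling. Technical Report MSR-TR-2010-73.

Miltersen, P. B.; Nisan, N.; Safra, S.; and Wigderson, A. 1998. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences* 57: 37–49.

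Mussmann, S.; Levy, D.; and Ermon, S. 2017. Fast Amortized Inference and Learning in Log-linear Models with Randomly Perturbed Nearest Neighbor Search. In *UAI*.

Newman, I. 1991. Private vs. common random bits in communication complexity. *Information Processing Letters* 39: 67–71.

Shrivastava, A. 2016. Simple and Efficient Weighted Minwise Hashing. In *NIPS*.

Zhang, J. 2026. The Round Complexity of Exact Sampling with Interval Weights. arXiv:2612.22215.
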